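# Linear regularity and error bounds through min-type functions with few terms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a lower semi-continuous function on an $n$-dimensional normed space, and suppose that $f\le0$ has a solution. For $1\le m\le n$, consider all minorants of $f_+$ that are minima of $n+m$ affine functions. We prove that their solution sets form a linearly regular collection with constant at most $43\,n\,m^{-1/3}$, whatever the norm. Equivalently, every origin-symmetric convex body is approximated within this factor by a polytope with at most $n+m$ facets. Together with a known Euclidean lower bound, this shows that the worst-case constant is $o(n)$ exactly when $m\to\infty$. The same argument bounds the Banach–Mazur distance from any $n$-dimensional normed space to the cube by $10\,n^{2/3}$. We also characterize Lipschitz global error bounds by min-type minorants of $f_+$, with no loss in the constant.

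Keywords: Global error bound, Linear regularity, Abstract convexity, Convex-along-rays functions, Polytopes with few facets

2020 MSC: 90C31, 52A21, 52A27, 46B07

## 1 Introduction

A global error bound for the inequality $f\le0$ estimates the distance to its solution set by a multiple of the residual $f_+=\max\{f,0\}$. The subject begins with Hoffman's theorem on linear systems [10]. See [7, 15] for the constants of finite and infinite linear systems, [8] for piecewise affine functions, and [14] for lower semi-continuous (l.s.c.) functions.

Bornayoun and Mohebi [4] approached error bounds of l.s.c. functions, and of convex-along-rays (CAR) functions in particular, through abstract convexity [16]. They write $f$ as a supremum of min-type functions $h$, each a minimum of $n+1$ or $n+2$ affine terms. An error bound follows if the slopes stay away from zero and the sets $\{h\le0\}$ are linearly regular [4, Corollary 4.1]. Their paper ends with the problem of securing linear regularity for an infinite collection.

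We show that the collection of all $k$-term minorants of $f_+$ is linearly regular whenever $k\ge n+1$ and $f\le0$ is solvable. The best constant valid for all such $f$ is a number $\sigma_k(X)$ that depends only on the normed space $X$. It measures how well the unit ball can be approximated by a polytope with $k$ facets. The substantial question is how large this constant can be.

For the Euclidean norm and $1\le m\le n$, the order of $\sigma_{n+m}$ is $n/\sqrt m$. The upper bound comes from orthogonal simplices [5], and the lower bound is due to Tikhomirov [18]. Ivanov [11] recently proved that $\sigma_{2n}=\sqrt n$ in this case. For a general norm, Auerbach's lemma gives $O(n)$ with $n+1$ terms. John's theorem and spectral sparsification [3] give $O(\sqrt n)$ with a sufficiently large multiple of $n$ terms; see Barvinok [2], who also treats larger numbers of terms. We know of no earlier general bound $\varepsilon(m)\,n$ with $\varepsilon(m)\to0$ independently of $n$. Our main result is that, for every norm and $1\le m\le n$,
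$$\sigma_{n+m}(X)\le 43\,\frac{n}{m^{1/3}}.$$
We obtain the Euclidean order $n/\sqrt m$ when $m$ is proportional to $n$, and also when the dual norm is 2-smooth with a bounded constant. We do not determine whether the exponent $1/3$ is optimal in general.

The proof also applies when the facets must form $n$ opposite pairs. This is the problem of the Banach–Mazur distance to the cube. Bourgain and Szarek [6] obtained the bound $o(n)$, Szarek and Talagrand [17] obtained $O(n^{7/8})$, and Giannopoulos [9] obtained $O(n^{5/6})$, the best exponent known to us. Some spaces require $n^{5/9}$, up to logarithmic factors [19]. We prove the bound $10\,n^{2/3}$.

We start from a basis of maximal determinant, as in Auerbach's lemma. Improving a basis by exchanges that increase its determinant is a classical device [12]. Here, instead of making an exchange, we add small multiples of one badly represented vector to many basis vectors at once, allowing them to leave the unit ball. The Cauchy–Binet formula shows that this can happen only a few times.

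Section 2 fixes the terminology. Section 3 contains the estimates for $\sigma_k(X)$. Section 4 applies them to linear regularity and error bounds.

## 2 Preliminaries

Throughout, $X$ is a real normed space of dimension $n\ge1$. Its dual is $(X^*,\|\cdot\|_*)$, and $K$ is the closed unit ball of $X^*$. We write $\mathbb R_{+\infty}=(-\infty,+\infty]$, $S_f=\{x:f(x)\le0\}$ and $d_S(x)=\inf_{s\in S}\|x-s\|$.

For a vector $c$ of real numbers, $|c|_1$ and $|c|_2$ are the usual norms, and
$$|c|_{(m)}=\max_{|R|\le m}\Big(\sum_{i\in R}c_i^2\Big)^{1/2}.$$

**Definition 2.1.** A function $f:X\to\mathbb R_{+\infty}$ with $S_f\ne\emptyset$ has a *global error bound* with constant $\mu>0$ if $d_{S_f}\le\mu f_+$ on $X$. A function $f$ is *CAR* if $t\mapsto f(tx)$ is convex on $[0,\infty)$ for every $x$.

**Definition 2.2.** A collection $\{V_i\}$ with non-empty intersection $V$ is *linearly regular* with constant $\sigma$ if $d_V\le\sigma\sup_i d_{V_i}$ on $X$.

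**Definition 2.3.** The set $H_k$ consists of the minima of at most $k$ affine functions on $X$. The linear parts of these affine functions are called *slopes*. We put
$$U_k(f)=\{h\in H_k:h\le f_+\}.$$

We use $f_+$ because error bounds depend only on it, and because $f$ itself may have no minorant in $H_k$. An example is $f(x)=-\|x\|^2$.

**Definition 2.4.** For $k\ge n+1$, let $\sigma_k(X)$ be the infimum of the numbers $\sigma>0$ for which there are $l_1,\dots,l_k\in K$ with
$$\|z\|\le\sigma\max_{1\le i\le k}\langle l_i,z\rangle\qquad\forall\,z\in X.\tag{2.1}$$

If $B$ is the unit ball of $X$, these conditions say that $P=\{z:\langle l_i,z\rangle\le1\ \forall i\}$ satisfies $B\subseteq P\subseteq\sigma B$. The number $\sigma_k(X)$ is non-increasing in $k$, and Theorem 3.1 shows that it is finite. By compactness the infimum is attained. We may take $\|l_i\|_*=1$ for all $i$: discard zero functionals, normalize the others, and repeat some if necessary.

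**Definition 2.5.** The space $X^*$ is *2-smooth* with constant $T\ge1$ if
$$\tfrac12\big(\|u+v\|_*^2+\|u-v\|_*^2\big)\le\|u\|_*^2+T^2\|v\|_*^2\qquad\forall\,u,v\in X^*.$$

The following result, stated here in polar form, is used only to discuss sharpness.

**Theorem 2.1.** ([18]). There is an absolute constant $c_0>0$ such that $\sigma_{n+m}(\ell_2^n)\ge c_0\,n/\sqrt m$ for $1\le m\le n$.

## 3 Few affine terms in an arbitrary norm

Choose $e_1,\dots,e_n\in K$ that maximize the absolute value of the determinant. They form a basis of $X^*$, and we use it to identify $X^*$ with $\mathbb R^n$. Thus $e_1,\dots,e_n$ become the standard unit vectors, and
$$|\det(y_1,\dots,y_n)|\le1\qquad\forall\,y_1,\dots,y_n\in K.\tag{3.1}$$
The first lemma limits the growth of the determinant under rank-one changes.

**Lemma 3.1.** Let $y_1,\dots,y_N\in K$, and let $s_1,\dots,s_N\in\mathbb R^n$ satisfy $|s_j|_2\le\theta$. Then
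$$\Big|\det\Big(I+\sum_{j=1}^N y_js_j^{\mathsf T}\Big)\Big|\le2^N e^{n\theta^2/2}.$$

**Proof.** Let $Y$ and $Z$ be the $n\times N$ matrices with columns $y_j$ and $s_j$, respectively. Expand $\det(I+YZ^{\mathsf T})$ as the sum of the principal minors of $YZ^{\mathsf T}$, and apply the Cauchy–Binet formula to each. This gives
$$\det(I+YZ^{\mathsf T})=\sum_{J\subseteq\{1,\dots,N\}}\ \sum_{\substack{R\subseteq\{1,\dots,n\}\\|R|=|J|}}\det Y_{R,J}\,\det Z_{R,J},\tag{3.2}$$
where empty determinants equal $1$.

Up to sign, $\det Y_{R,J}$ is the determinant of the $n$ vectors $y_j$ $(j\in J)$ and $e_i$ $(i\notin R)$. They all lie in $K$, so $|\det Y_{R,J}|\le1$ by (3.1).

Fix $J$ with $r=|J|\le n$, and let $Z_J$ consist of the columns of $Z$ indexed by $J$. The Cauchy–Binet formula and Hadamard's inequality give
$$\sum_{|R|=r}(\det Z_{R,J})^2=\det(Z_J^{\mathsf T}Z_J)\le\theta^{2r}.$$
By the Cauchy–Schwarz inequality,
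$$\sum_{|R|=r}|\det Z_{R,J}|\le\binom nr^{1/2}\theta^r\le\Big(\frac{(n\theta^2)^r}{r!}\Big)^{1/2}\le e^{n\theta^2/2}.$$
There are $2^N$ sets $J$ in (3.2), and the assertion follows. $\square$

The next lemma is the central step. It produces a basis whose vectors are short on average and in which no element of $K$ has many large coordinates.

**Lemma 3.2.** Let $1\le m\le n$ and $\theta>0$. There is a basis $a_1,\dots,a_n$ of $X^*$ with the following properties, where $D=(\|a_1\|_*,\dots,\|a_n\|_*)$.

(i) If $y=\sum_i c_ia_i\in K$, then $|c|_{(m)}\le5/\theta$.

(ii) $|D|_1\le n+n\theta^3\sqrt m$ and $|D|_2\le\sqrt n+n\theta^3$.

If $X^*$ is 2-smooth with constant $T$, the basis can be chosen so that also

(iii) $|D|_2^2\le n+T^2n\theta^4$.

**Proof.** We construct invertible matrices $A_0=I,A_1,A_2,\dots$ as follows. If the columns of $A_{j-1}$ satisfy (i), we stop. Otherwise there is $y_j\in K$ such that $c=A_{j-1}^{-1}y_j$ has $|c|_{(m)}>5/\theta$. Let $c'$ be obtained from $c$ by keeping $m$ coordinates of largest absolute value and replacing the others by zero. With either choice of sign, put
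$$s_j=\pm\,\theta\,\frac{c'}{|c'|_2},\qquad A_j=A_{j-1}+y_js_j^{\mathsf T}.$$
Then $|s_j|_2=\theta$, $|s_j|_1\le\theta\sqrt m$ and $|s_j^{\mathsf T}c|=\theta|c|_{(m)}>5$. Consequently,
$$|\det A_j|=|1+s_j^{\mathsf T}c|\,|\det A_{j-1}|>4\,|\det A_{j-1}|.$$
In particular, $A_j$ is invertible.

If $N$ steps have been made, Lemma 3.1 gives
$$4^N\le|\det A_N|\le2^Ne^{n\theta^2/2}.$$
Hence
$$N\le\frac{n\theta^2}{2\ln2}\le n\theta^2.\tag{3.3}$$
The construction therefore stops, and the columns $a_i$ of the last matrix $A_N$ satisfy (i).

We have $a_i=e_i+\sum_{j\le N}(s_j)_i\,y_j$, so $D_i\le1+\sum_{j\le N}|(s_j)_i|$. The triangle inequality gives
$$|D|_1\le n+N\theta\sqrt m,\qquad |D|_2\le\sqrt n+N\theta.$$
Together with (3.3), this proves (ii).

For (iii), consider the sum of the squared dual norms of the columns. By Definition 2.5, its increase at step $j$, averaged over the two signs, is at most $T^2|s_j|_2^2=T^2\theta^2$. At each step choose a sign that gives at most this increase. Then $|D|_2^2\le n+NT^2\theta^2$, and (3.3) proves (iii). $\square$

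To pass from a spanning family to an inequality of the form (2.1), we divide the family into groups and add one balancing functional to each group. This is a weighted form of the construction by simplices used for the Euclidean ball in [5].

**Lemma 3.3.** Let $a_1,\dots,a_\nu\in X^*$, let $D_i\ge\|a_i\|_*$ be positive numbers, and let $m\ge1$. Suppose that every $y\in K$ has a representation $y=\sum_ic_ia_i$ with $|c|_{(m)}\le\Gamma$. Then
$$\sigma_{\nu+m}(X)\le3\Gamma\Big(\frac{|D|_1^2}{m}+|D|_2^2\Big)^{1/2}.$$

**Proof.** Place each index independently and uniformly in one of $m$ groups $G_1,\dots,G_m$, and put $W_g=\sum_{i\in G_g}D_i$. The expectation of $|W|_2^2$ is $\sum_iD_i^2+\frac1m\sum_{i\ne j}D_iD_j$. So we can fix a partition with
$$|W|_2^2\le\frac{|D|_1^2}{m}+|D|_2^2.\tag{3.4}$$
Discard the empty groups, and consider the functionals
$$\frac{a_i}{D_i}\quad(1\le i\le\nu),\qquad-\frac1{W_g}\sum_{i\in G_g}a_i\quad(G_g\ne\emptyset).$$
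There are at most $\nu+m$ of them, and all belong to $K$.

Fix $z\in X$. Let $t$ be the largest value of these functionals at $z$, and put $z_i=\langle a_i,z\rangle$. Then
$$z_i\le tD_i,\qquad-\sum_{i\in G_g}z_i\le tW_g.$$
Adding these inequalities within one group shows that $t\ge0$. Therefore
$$\sum_{i\in G_g}|z_i|=2\sum_{i\in G_g}(z_i)_+-\sum_{i\in G_g}z_i\le3tW_g.$$
Choose $y\in K$ with $\langle y,z\rangle=\|z\|$, and represent it as in the hypothesis. Then
$$\|z\|=\sum_ic_iz_i\le3t\sum_gW_g\max_{i\in G_g}|c_i|\le3t\,|W|_2\,|c|_{(m)}.$$
The last step uses the Cauchy–Schwarz inequality and the fact that the maxima occur at distinct indices, at most $m$ in number. Now (3.4) completes the proof. $\square$

We can now prove the main result.

**Theorem 3.1.** Let $X$ be an $n$-dimensional real normed space and let $1\le m\le n$. Then the following statements hold.

(i) $\sigma_{n+m}(X)\le43\,n\,m^{-1/3}$.

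(ii) $\sigma_{n+m}(X)\le11\,n^{3/2}/m$.

(iii) If $X^*$ is 2-smooth with constant $T$, then $\sigma_{n+m}(X)\le30\sqrt T\,n/\sqrt m$.

**Proof.** (i) Apply Lemma 3.2 with $\theta=m^{-1/6}$. Since $\sqrt n\le n/\sqrt m$, we obtain a basis with
$$|c|_{(m)}\le5m^{1/6}\ \text{ on }K,\qquad|D|_1\le2n,\qquad|D|_2\le\frac{2n}{\sqrt m}.\tag{3.5}$$
Lemma 3.3 gives
$$\sigma_{n+m}(X)\le3\cdot5m^{1/6}\cdot\frac{2\sqrt2\,n}{\sqrt m}=30\sqrt2\,\frac n{m^{1/3}}\le43\,\frac n{m^{1/3}}.$$

(ii) Here the known rectangular maximal-volume argument (see [13]) replaces Lemma 3.2. Put $q=\lfloor m/2\rfloor$ and $\nu=n+q$. Choose $a_1,\dots,a_\nu\in K$ that maximize $\det G$, where $G=\sum_ia_ia_i^{\mathsf T}$. Then $G$ is invertible. For $y\in K$, put $c_i=a_i^{\mathsf T}G^{-1}y$, so that
$$y=\sum_ic_ia_i,\qquad|c|_2^2=y^{\mathsf T}G^{-1}y.$$

Delete one vector at a time from the list $a_1,\dots,a_\nu,y$, and form the analogous determinant from the remaining $\nu$ vectors. Each of these $\nu+1$ determinants is at most $\det G$. By the Cauchy–Binet formula, their sum is
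$$(q+1)\det(G+yy^{\mathsf T})=(q+1)(1+|c|_2^2)\det G.$$
Hence $|c|_2^2\le n/(q+1)\le2n/m$.

Apply Lemma 3.3 with $D_i=1$ and with $m-q$ groups. Since $m-q\ge m/2$ and $\nu\le3n/2$,
$$\sigma_{n+m}(X)\le3\Big(\frac{2n}m\Big)^{1/2}\Big(\frac{9n^2}{2m}+\frac{3n}2\Big)^{1/2}\le3\sqrt{12}\,\frac{n^{3/2}}m\le11\,\frac{n^{3/2}}m.$$

(iii) Apply Lemma 3.2 with $\theta=T^{-1/2}$. Then $|D|_2^2\le2n$, and so $|D|_1^2\le2n^2$. Lemma 3.3 with $\Gamma=5\sqrt T$ gives
$$\sigma_{n+m}(X)\le15\sqrt T\,\Big(\frac{2n^2}m+2n\Big)^{1/2}\le30\sqrt T\,\frac n{\sqrt m}.\qquad\square$$

Theorems 2.1 and 3.1 immediately give the following corollary.

**Corollary 3.1.** Let $\Sigma(n,m)$ be the supremum of $\sigma_{n+m}(X)$ over all $n$-dimensional real normed spaces. For $1\le m\le n$,
$$c_0\,\frac n{\sqrt m}\le\Sigma(n,m)\le\min\Big\{43\,\frac n{m^{1/3}},\ 11\,\frac{n^{3/2}}m\Big\}.$$
In particular, if $1\le m_n\le n$, then $\Sigma(n,m_n)=o(n)$ if and only if $m_n\to\infty$. For fixed $\delta>0$ and $\delta n\le m\le n$, the order of $\Sigma(n,m)$ is $\sqrt n$.

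**Example 3.1.** Let $X$ be an $n$-dimensional subspace of $L^p$ or of the Schatten class $S_p$, where $1<p\le2$. By [1], the duals of $L^p$ and $S_p$ are 2-smooth with $T^2=1/(p-1)$. The inequality in Definition 2.5 passes to quotients, and hence to $X^*$. Thus, for $1\le m\le n$,
$$\sigma_{n+m}(X)\le30\,(p-1)^{-1/4}\,\frac n{\sqrt m}.$$

The case $m=n$ of Lemma 3.2 also handles functionals that come in opposite pairs.

**Theorem 3.2.** For every $n$-dimensional real normed space $X$, there are $l_1,\dots,l_n\in K$ such that
$$\max_i|\langle l_i,z\rangle|\le\|z\|\le10\,n^{2/3}\max_i|\langle l_i,z\rangle|\qquad\forall\,z\in X.$$
Consequently, the Banach–Mazur distances from $X$ to $\ell_\infty^n$ and to $\ell_1^n$ are at most $10\,n^{2/3}$.

**Proof.** Take the basis in (3.5) with $m=n$, and put $l_i=a_i/D_i$. The left inequality is clear. Given $z$, choose $y=\sum_ic_ia_i\in K$ with $\langle y,z\rangle=\|z\|$. Then
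$$\|z\|=\sum_ic_iD_i\langle l_i,z\rangle\le|c|_2\,|D|_2\max_i|\langle l_i,z\rangle|\le5n^{1/6}\cdot2\sqrt n\,\max_i|\langle l_i,z\rangle|.$$
This bounds the distance to $\ell_\infty^n$. For $\ell_1^n$, apply the result to $X^*$ and take adjoints. $\square$

## 4 Linear regularity and error bounds of l.s.c. functions

In this section we identify $\sigma_k(X)$ as a constant of linear regularity. The collection of minorants must be sufficiently rich, as the first example shows.

**Example 4.1.** In the Euclidean plane, let
$$h_1(x)=\min\{x_1,x_2\},\qquad h_2(x)=\min\{x_1,1-x_2\},\qquad f=\max\{h_1,h_2\}.$$
All slopes have norm one, and $S_f=\{x:x_1\le0\}$. At $x=(t,\frac12)$ with $t\ge\frac12$, we have $d_{S_f}(x)=t$, while $d_{S_{h_1}}(x)=d_{S_{h_2}}(x)=\frac12$. So $\{S_{h_1},S_{h_2}\}$ is not linearly regular.

Fix $k\ge n+1$ and put $\sigma=\sigma_k(X)$. Choose functionals $l_i$ of norm one satisfying (2.1), and let $p(z)=\max_i\langle l_i,z\rangle$. Then $p\le\|\cdot\|\le\sigma p$. For $x\in X$ and $r,t>0$, define
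$$h_{x,r,t}(y)=t\Big(1-\frac\sigma r\,p(y-x)\Big).$$
This function belongs to $H_k$, and all its slopes have norm $t\sigma/r$. Writing $h=h_{x,r,t}$, we have
$$h(x)=t,\qquad h(y)\le t\Big(1-\frac{\|y-x\|}r\Big),\qquad d_{S_h}(x)\ge\frac r\sigma.\tag{4.1}$$
The last inequality holds because $h(y)\le0$ implies $\|y-x\|\ge p(y-x)\ge r/\sigma$. The middle inequality shows that $h\in U_k(f)$ whenever $f\ge t$ on the closed ball of radius $r$ about $x$.

**Theorem 4.1.** Let $f:X\to\mathbb R_{+\infty}$ be l.s.c. with $S_f\ne\emptyset$, and let $k\ge n+1$. The collection $\{S_h:h\in U_k(f)\}$ has intersection $S_f$ and is linearly regular with constant $\sigma_k(X)$. In particular, for $1\le m\le n$,
$$d_{S_f}(x)\le43\,\frac n{m^{1/3}}\,\sup_{h\in U_{n+m}(f)}d_{S_h}(x)\qquad\forall\,x\in X.$$
For the CAR function $f(x)=1-\|x\|$, no constant smaller than $\sigma_k(X)$ is valid.

**Proof.** Clearly $S_f\subseteq S_h$ for every $h\in U_k(f)$. Let $x\notin S_f$. Since $S_f$ is closed, we can take $0<r<d_{S_f}(x)$. The function $f$ is positive and l.s.c. on the compact ball of radius $r$ about $x$, so it is at least some $t>0$ there. Hence $h=h_{x,r,t}\in U_k(f)$, and (4.1) gives $d_{S_h}(x)\ge r/\sigma>0$. This proves that the intersection is $S_f$. Letting $r\uparrow d_{S_f}(x)$ proves linear regularity. The numerical estimate follows from Theorem 3.1(i).

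Now let $f(x)=1-\|x\|$, so that $d_{S_f}(0)=1$. Take $h\in U_k(f)$ with $r=d_{S_h}(0)>0$, and write
$$h(y)=\min_i\big(\beta_i-\langle u_i,y\rangle\big).$$
Since $h$ is positive on the open ball of radius $r$ about $0$, we have $\beta_i>0$ and $r\|u_i\|_*\le\beta_i$. Thus $ru_i/\beta_i\in K$.

If $\|z\|=1$, then $h(z)\le f_+(z)=0$, so $\max_i\langle ru_i/\beta_i,z\rangle\ge r$. These functionals therefore satisfy (2.1) with constant $1/r$, and $r\le1/\sigma_k(X)$. It follows that $\sup_hd_{S_h}(0)\le1/\sigma_k(X)$, which proves the last assertion. $\square$

The next theorem shows that the sufficient condition of [4, Corollary 4.1], formulated for $f_+$, is also necessary and recovers the exact constant. The implication (ii)$\Rightarrow$(i) is the argument of [4].

**Theorem 4.2.** Let $f:X\to\mathbb R_{+\infty}$ be l.s.c. with $\emptyset\ne S_f\ne X$. Let $k\ge n+1$, $\sigma=\sigma_k(X)$ and $\mu>0$. The following statements are equivalent.

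(i) The function $f$ has a global error bound with constant $\mu$.

(ii) There is $U\subseteq H_k$ such that $f_+=\sup_{h\in U}h_+$, all slopes of members of $U$ have norm at least $\sigma/\mu$, and $\{S_h:h\in U\}$ is linearly regular with constant $\sigma$.

**Proof.** (i)$\Rightarrow$(ii): Let $U$ consist of those functions $h_{x,r,t}$ that belong to $U_k(f)$ and have $r\le\mu t$. Their slopes have norm at least $\sigma/\mu$.

Let $x\notin S_f$ and $0<t<f(x)$. By lower semi-continuity, $f\ge t$ on a closed ball about $x$ of some radius $0<r\le\mu t$. So $h_{x,r,t}\in U$, and its value at $x$ is $t$. This proves $f_+=\sup_{h\in U}h_+$, and hence $\bigcap_{h\in U}S_h=S_f$.

Next take $r=d_{S_f}(x)$ and $h=h_{x,r,r/\mu}$. By (4.1) and (i),
$$h(y)\le\frac{d_{S_f}(x)-\|y-x\|}\mu\le\frac{d_{S_f}(y)}\mu\le f_+(y)\qquad\forall\,y\in X.$$
Thus $h\in U$, and (4.1) gives $d_{S_f}(x)\le\sigma\,d_{S_h}(x)$.

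(ii)$\Rightarrow$(i): The representation of $f_+$ gives $S_f=\bigcap_{h\in U}S_h$. Let $h\in U$ with $h(x)>0$, and let $a$ be an affine term of $h$ that is active at $x$, with slope $l$. Since $S_a\subseteq S_h$,
$$d_{S_h}(x)\le d_{S_a}(x)=\frac{h(x)}{\|l\|_*}\le\frac\mu\sigma\,f_+(x).$$
The resulting bound on $d_{S_h}(x)$ is trivial when $h(x)\le0$. Linear regularity now yields $d_{S_f}(x)\le\mu f_+(x)$. $\square$

Finally, Section 3 allows an infinite linear system to be replaced by a very small one with a controlled loss in its error bound.

**Corollary 4.1.** Let $(a_\tau)$ be a bounded family in $X^*$, let $\bar x\in X$, and put $b_\tau=\langle a_\tau,\bar x\rangle$. Suppose that
$$\|x-\bar x\|\le\mu\sup_\tau|\langle a_\tau,x\rangle-b_\tau|\qquad\forall\,x\in X.$$
Let $C$ be the closed convex hull of the pairs $\pm(a_\tau,b_\tau)$.

(i) For $1\le m\le n$, there are $n+m$ pairs $(l_i,\beta_i)\in C$ such that
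$$\|x-\bar x\|\le43\,\mu\,n\,m^{-1/3}\max_i\big(\langle l_i,x\rangle-\beta_i\big)\qquad\forall\,x\in X.$$

(ii) There are $n$ pairs $(l_i,\beta_i)\in C$ such that
$$\|x-\bar x\|\le10\,\mu\,n^{2/3}\max_i\big|\langle l_i,x\rangle-\beta_i\big|\qquad\forall\,x\in X.$$

**Proof.** By the hypotheses, $z\mapsto\sup_\tau|\langle a_\tau,z\rangle|$ is a norm. Its dual unit ball is the closed convex hull of the $\pm a_\tau$. Apply Theorems 3.1(i) and 3.2 to this norm with $z=x-\bar x$, and put $\beta_i=\langle l_i,\bar x\rangle$. $\square$

The upper and lower bounds in Corollary 3.1 have the same order when $m$ is bounded and when $m$ is proportional to $n$. Between these ranges they differ by a factor of order at most $m^{1/6}$. We leave open whether $\sigma_{n+m}(X)=O(n/\sqrt m)$ for every norm.
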